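# Mixing Implies Smoothness: Optimal Policy Search under Correlated Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for $\mathcal X$-armed bandits with correlated rewards rest on two hypotheses: every arm has cumulative bias at most $\Gamma$, and the mean-reward function is smooth. We ask how much of the second follows from the first when the arms are randomized policies. The answer is smoothness of order exactly two. For any regular $D$-parameter policy class in any history-dependent environment, the mean reward is within $O(\Gamma\delta^2)$ of a quadratic on every cube of side $\delta$. Its gradient is log-Lipschitz but need not be Lipschitz. No ergodicity of the state is required. As a consequence, the minimax regret of policy search under the mixing hypothesis alone is $\Theta(\min\{n,(\Gamma n)^{(D+2)/(D+4)}\})$, without logarithmic factors. The upper bound uses only the rewards, and the lower bound holds even for learners that observe the state and choose their actions freely.

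## 1 Introduction

This paper studies policy search along a single trajectory. A learner acts for $n$ steps in an unknown environment and competes with the best long-run average reward in a class of policies with $D$ parameters. Azar, Lazaric and Brunskill (2014) treat this task as an $\mathcal X$-armed bandit with correlated feedback. Their high confidence tree (HCT) algorithm needs two hypotheses. The first is *mixing*: after any history, the expected total reward of an arm stays within a constant $\Gamma$ of what its long-run average predicts. The second is *smoothness* of the mean-reward function $f$, with respect to a dissimilarity that the user supplies.

For abstract arms these hypotheses are unrelated, since any function into $[0,1]$ is the mean of some family of iid arms. A policy, however, affects the environment only through the actions it draws. We therefore ask: **how rough can $f$ be in a mixing environment, and what is the regret of policy search if mixing is the only assumption on the environment?**

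The performance-difference argument (Kakade and Langford, 2002) shows that $f$ is $O(\Gamma)$-Lipschitz. This gives the regret exponent $(D+1)/(D+2)$ for HCT, as for the iid methods it extends (Kleinberg et al., 2008; Bubeck et al., 2011). More smoothness is known when the *state* process is ergodic (Schweitzer, 1968; Baxter and Bartlett, 2001; Kumar et al., 2024), with constants governed by how fast the state mixes. The constant $\Gamma$ does not control that speed. Outside the ergodic case, smoothness is usually assumed (see the discussion in Ganesh and Aggarwal, 2025).

Our starting observation is that an environment needs about $\delta^{-2}$ actions to distinguish two randomized policies at distance $\delta$. Until then its rewards depend smoothly on the policy, and any mismatch with $f$ accumulates as bias. This suggests that the irregular part of $f$ at scale $\delta$ has height $O(\Gamma\delta^2)$. We prove this and show that the order two cannot be improved (Sect. 4.1).

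An elimination algorithm with local quadratic models (Sect. 3) then has regret $O((\Gamma n)^{(D+2)/(D+4)})$, and we give a lower bound that matches in both $n$ and $\Gamma$ (Sect. 4.2). Relative to the Lipschitz rate, the dimension is halved. The results also identify a valid dissimilarity for HCT, and show that Gaussian and uniform exploration noise have different minimax exponents (Sect. 5). All proofs are in the appendices.

## 2 Preliminaries

**The optimization problem.** At step $t$ the learner plays an action $a_t$ in a space $\mathcal A$ equipped with a $\sigma$-finite measure $\nu$. The environment draws a reward $r_t\in[0,1]$ and an observation $y_t$ from an arbitrary kernel $Q(\cdot\mid h_{t-1},a_t)$, where $h_t=(a_s,r_s,y_s)_{s\le t}$. Throughout, $h$ ranges over a set of histories that contains the empty history $\emptyset$ and that the process cannot leave, whatever actions are played. All maps are measurable.

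The arms are policies $\pi_\theta(\cdot\mid h)$ indexed by $\Theta=[0,1]^D$. To *pull* $\theta$ is to draw the next action from $\pi_\theta$. Let $V_T(\theta,h)$ be the expected total reward of $T$ consecutive pulls of $\theta$ after history $h$.

**Assumption 1 (Mixing).** There are $\Gamma\ge1$ and $f:\Theta\to[0,1]$ such that
$$|V_T(\theta,h)-Tf(\theta)|\le\Gamma\qquad\text{for all }\theta,\ h,\ T.$$

This is the finite mixing time assumption of Azar et al. (2014), with the action recorded in the context. We write $f^*=\sup f$, and the regret is $R_n=nf^*-\sum_{t\le n}r_t$.

**The policy class.** Our other assumption concerns only the policies, so the learner can check it. It is a third-order form of Le Cam's differentiability in quadratic mean. We write $\partial_u$ for the derivative in $\theta$ along a unit vector $u$.

**Assumption 2 (Regular policies).** We have $\pi_\theta(da\mid h)=\psi_\theta(a\mid h)^2\nu(da)$, where $\psi$ is real and $\theta\mapsto\psi_\theta(\cdot\mid h)$ is a $C^3$ map into $L^2(\nu)$. For some $L\ge1$,
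$$\|\partial_u^j\psi_\theta(\cdot\mid h)\|_{L^2(\nu)}\le L^j\qquad\text{for } j=1,2,3\text{ and all }\theta,u,h.$$

This holds for softmax policies whose scores have three bounded derivatives. It holds for Gaussian policies with a fixed nonsingular covariance whose means have three bounded derivatives. It also holds for the whole simplex of distributions on $D+1$ actions, by writing $\psi_\theta$ in spherical coordinates.

Unless stated otherwise, $C$ denotes a constant that depends only on $D$ and may change between occurrences.

**Relationship to other models.** Azar et al. (2013) consider finitely many policies, where smoothness plays no role. Episodic policy search (Papini et al., 2019; Jia et al., 2023) has resets, so the memory of the environment is bounded by the horizon. Assumption 1 allows unbounded memory.

The closest mathematical precedent concerns *Bernoulli factories*, which turn tosses of a $p$-coin into one toss of an $f(p)$-coin. Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011) relate the tail of the number of tosses to the smoothness of $f$. In particular, Theorem 13 of the latter paper derives Zygmund regularity by Bernstein's dyadic summation, which we also use. Their derivative estimates rely on the positivity of the increments between successive polynomial approximations. No such positivity is available here, and we replace it by a contraction argument over histories.

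## 3 The Local Quadratic Elimination algorithm

The algorithm, LQE, divides $\Theta$ into cells, fits a quadratic in each, and refines the most optimistic cell. This two-level structure follows the iid algorithm of Liu, Wang and Singh (2021). As in HCT, each arm is pulled in long uninterrupted runs.

**Interpolation points.** A *quadratic* is a polynomial of degree at most two. Quadratics form a space of dimension $M=(D+1)(D+2)/2$. Every nonempty compact $A\subset\Theta$ contains at most $M$ points $x_i$, with associated quadratics $\varphi_i$, such that
$$|\varphi_i|\le1\ \text{ on }A,\qquad p=\sum\nolimits_ip(x_i)\varphi_i\ \text{ on }A\ \text{ for every quadratic }p.\tag{1}$$
To find them, take a basis $(p_l)$ of the restrictions of the quadratics to $A$, choose the points to maximize $|\det(p_l(x_i))|$, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2004).

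**Run lengths and widths.** Given an accuracy $\varepsilon=2^{-H}$ with $H\ge0$ an integer, define for $j\ge0$
$$n_j=\lceil\Gamma\rceil4^j,\qquad z_j=\varepsilon\,2^{\frac32\max\{H-j,0\}},\qquad w_j=(M+1)\varepsilon+z_j.$$
As in MOSS (Audibert and Bubeck, 2009), the confidence level varies with the scale. This avoids logarithmic factors.

**Algorithm 1 (LQE).** The inputs are $\Gamma$, $\varepsilon$ and an integer $k$. Divide $\Theta$ into $K=k^D$ closed cubes of side $1/k$. Each cell $c$ starts with active set $A_c=c$, phase $j_c=0$ and index $U_c=+\infty$. Repeat:

1. Select a cell $c$ with the largest index, and let $j=j_c$.
2. Compute $(x_i,\varphi_i)$ for $A_c$ as in (1). Pull each $x_i$ for a *run* of $n_j$ consecutive steps, and let $\hat\mu_i$ be the average reward of that run.
3. Set $\hat f=\sum_i\hat\mu_i\varphi_i$ and $U_c\leftarrow\max_{A_c}\hat f+w_j$.
4. Set $A_c\leftarrow\{x\in A_c:\hat f(x)\ge\max_{A_c}\hat f-2w_j\}$ and $j_c\leftarrow j+1$.

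## 4 Theoretical Analysis

### 4.1 Smoothness

**Theorem 1 (Mixing implies smoothness).** *Under Assumptions 1 and 2, $f$ is continuously differentiable. There is a constant $C_1\ge1$, depending only on $D$, such that:*

*(a) $\|\nabla f\|\le C_1L\sqrt\Gamma$ on $\Theta$.*

*(b) On every subcube of $\Theta$ of side $\delta$, $f$ is uniformly within $C_1L^2\Gamma\delta^2$ of a quadratic.*

*(c) If $\|\theta-\theta'\|=\delta>0$, then*
$$\|\nabla f(\theta)-\nabla f(\theta')\|\le C_1L^2\Gamma\delta\,\log\Big(e+\frac1{L^2\Gamma\delta^2}\Big).$$

**Remark (the bounds).** Part (a) improves the Lipschitz constant from order $\Gamma$ to order $\sqrt\Gamma$. Part (b) is the Zygmund condition of order two. None of the bounds involves the size or the dynamics of a state space.

The next result shows that the theorem is sharp already for the *coin class*. Here $D=1$, $\mathcal A=\{-1,1\}$, and the action has mean $m=\theta-\frac12$ regardless of the history. This class satisfies Assumption 2 with an absolute constant $L$.

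**Theorem 2 (Sharpness).** *For the coin class:*

*(a) There is an environment satisfying Assumption 1 in which $f$ is maximal at $m=0$ and, for $m\ne0$,*
$$f^*-f\ \ge\ \tfrac1{12}\,m^2\lfloor\log_2(1/|m|)\rfloor.$$

*(b) For $2<\alpha<3$, every function $\Theta\to(0,1)$ of Hölder class $C^\alpha$ is the mean reward of an environment satisfying Assumption 1 for some $\Gamma$.*

By (a), the logarithm in Theorem 1(c) is necessary. Part (b) is a short consequence of a theorem of Holtz et al. (2011).

### 4.2 Regret Analysis

The guarantee for LQE uses only mixing and local approximation.

**Lemma 1.** *Suppose that Assumption 1 holds, that $f$ is continuous, and that on each cell $f$ is within $\varepsilon$ of a quadratic. Then LQE satisfies $\mathbb ER_n\le C(n\varepsilon+K\Gamma/\varepsilon)$.*

Theorem 1(b) supplies the approximation. Take $k=\lceil(L^4\Gamma n)^{1/(D+4)}\rceil$, and let $\varepsilon$ be $C_1L^2\Gamma/k^2$ rounded up to a power of two and capped at $1$.

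**Theorem 3 (Regret bound of LQE).** *Under Assumptions 1 and 2, LQE with these parameters satisfies*
$$\mathbb ER_n\le C\,L^{\frac{2D}{D+4}}\,(\Gamma n)^{\frac{D+2}{D+4}}.$$

Call a regular class *nondegenerate* if its policies ignore the history and, at some interior point of $\Theta$, the $D$ partial derivatives of the density $\psi_\theta^2$ are linearly independent. The coin class, the simplex and the Gaussian location family are nondegenerate.

**Theorem 4 (Lower bound).** *Every nondegenerate class has a constant $c>0$ with the following property. For all $\Gamma\ge1$, all $n\ge1$ and every learner, some Markov decision process (MDP) satisfying Assumption 1 has*
$$\mathbb ER_n\ge c\min\big\{n,\ (\Gamma n)^{\frac{D+2}{D+4}}\big\}.$$
*The learner may observe the state and play arbitrary actions. The MDP is finite if $\mathcal A$ is finite.*

**Remark (the rate).** Since $R_n\le n$, Theorems 3 and 4 determine the minimax regret up to a constant for all $n$ and $\Gamma$. The exponent is that of iid bandits with Hölder smoothness two (Liu et al., 2021), although no smoothness of $f$ is assumed here. LQE chooses its arms from the rewards alone, so off-policy estimation and model learning cannot improve the worst-case rate. Because Assumption 1 holds after every history, the doubling trick removes the need to know $n$.

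## 5 Application to Policy Search in MDPs

**Bounded bias span.** Suppose that each stationary policy $\pi_\theta$ of an MDP has constant gain $f(\theta)$ and a bias function $B_\theta$ of span at most $\Gamma$. The Poisson equation gives
$$V_T(\theta,s)-Tf(\theta)=B_\theta(s)-\mathbb E B_\theta(s_{T+1}),$$
so Assumption 1 holds. Theorems 1 and 3 thus apply to arbitrary state spaces, including periodic and reducible chains.

Truncating the construction of Theorem 2(a) gives finite ergodic MDPs with a common $\Gamma$ and arbitrarily large $|f''|$. The smoothness constant assumed in policy gradient analyses therefore cannot be bounded in terms of the bias span, although Theorem 1(c) comes within a logarithm of such a bound.

**A dissimilarity for HCT.** Substitute $\theta_i=\sin^2(\pi x_i/2)$ with $x\in[0,1]^D$. The class remains regular. The $i$-th partial derivative of $f$ now vanishes whenever $x_i\in\{0,1\}$, so the gradient vanishes at every maximizer $x^*$. For each $0<\alpha<2$, Theorem 1(c) gives
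$$f^*-f(x)\le C_{\alpha,D}\,L^2\Gamma\,\|x-x^*\|^\alpha.$$
This is the local smoothness condition of Azar et al. (2014), with near-optimality dimension at most $D/\alpha$. Their regret exponent becomes $(D+\alpha)/(D+2\alpha)$, which approaches the optimal one as $\alpha\to2$.

**Mixtures of controllers.** Let the action be the index of one of $D+1$ given controllers, drawn afresh at each step. Theorems 3 and 4 give the minimax cost of competing with the best fixed mixture. For two controllers it is $\Theta(\min\{n,(\Gamma n)^{3/5}\})$.

**The exploration noise.** Assumption 2 cannot be replaced by Lipschitz continuity of the policy in total variation.

**Corollary 1.** *Let $\pi_\theta$ play $a=\theta+Z$ with fresh noise $Z$. Up to constants depending on $D$, the minimax regret over environments satisfying Assumption 1 is*
$$\min\{n,(\Gamma n)^{\frac{D+2}{D+4}}\}\ \text{ if } Z\sim\mathcal N(0,I_D),\qquad \min\{n,(\Gamma n)^{\frac{D+1}{D+2}}\}\ \text{ if } Z\sim\mathrm{Unif}[0,1]^D.$$

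The sharp edges of the uniform density let the environment identify the policy faster, and so build a rougher function $f$.

## 6 Discussion and Future Work

For regular randomized policies, mixing implies smoothness of order two, and this determines the minimax regret. The class of attainable mean-reward functions is not fully identified. For the coin class it contains every $C^\alpha$ function into $(0,1)$ with $\alpha>2$, and it lies within the Zygmund class of order two. We do not know whether it contains every such function with a Lipschitz derivative.

LQE requires upper bounds on $\Gamma$ and $L$. We have not optimized the dependence of the constants on $D$, and we make no claim of computational efficiency in high dimension.

# Appendices

## A Proof of Theorem 1

For $g\in C^3(\Theta)$ write $|g|_j=\sup_{\theta,\|u\|=1}|\partial_u^jg(\theta)|$.

Fix a history $h$. Let $\mu_T^h$ be the measure on continuations $w=(a_t,r_t,y_t)_{t\le T}$ obtained by integrating each action against $\nu$ and each pair $(r_t,y_t)$ against $Q$. It does not depend on $\theta$. Under $T$ pulls of $\theta$, the continuation has density $P_T^h=\Psi_T^2$ with respect to $\mu_T^h$, where
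$$\Psi_T(\theta,w)=\prod_{t\le T}\psi_\theta(a_t\mid hw_{<t}).$$

**Lemma 2.** *The map $\theta\mapsto P_T^h$ is $C^3$ into $L^1(\mu_T^h)$, and $\|\partial_u^jP_T^h\|_1\le(j+1)!\,(L\sqrt T)^j$ for $j\le3$.*

*Proof.* We have $\Psi_{t+1}=\Psi_t\psi$, where $\psi$ is the factor for step $t+1$. Multiplication by $\psi$ is an isometry from $L^2(\mu_t^h)$ into $L^2(\mu_{t+1}^h)$, and multiplication by $\partial_u^j\psi$ has norm at most $L^j$. By dominated convergence this family of isometries is strongly $C^3$ in $\theta$. By induction, $\Psi_t$ is $C^3$ in $L^2$ and the product rule applies.

Differentiating $\int\psi^2d\nu=1$ gives $\int\psi\,\partial_u\psi\,d\nu=0$. Hence $\Phi\psi$ and $\Phi'\partial_u\psi$ are orthogonal for all $\Phi,\Phi'\in L^2(\mu_t^h)$. Put $s_j(t)=L^{-j}\|\partial_u^j\Psi_t\|_2$, so that $s_0=1$. The first two terms of the product rule are orthogonal, which gives
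$$
\begin{aligned}
s_1(t+1)&\le\big(s_1(t)^2+1\big)^{1/2},\\
s_2(t+1)&\le\big(s_2(t)^2+4s_1(t)^2\big)^{1/2}+1,\\
s_3(t+1)&\le\big(s_3(t)^2+9s_2(t)^2\big)^{1/2}+3s_1(t)+1.
\end{aligned}
$$
Starting from $s_j(0)=0$ for $j\ge1$, induction yields $s_j(t)\le j!\,t^{j/2}$. Indeed,
$$2\sqrt{t(t+1)}+1\le2(t+1),\qquad 6t\sqrt{t+1}+3\sqrt t+1\le6(t+1)^{3/2}.$$
By Cauchy–Schwarz, $\|\partial_u^j(\Psi_T^2)\|_1\le\sum_{i=0}^j\binom ji\,i!\,(j-i)!\,(L\sqrt T)^j=(j+1)!\,(L\sqrt T)^j$. ∎

The total reward of $T$ steps lies in $[0,T]$. Therefore $V_T(\cdot,h)$ is $C^3$ and
$$|V_T(\cdot,h)|_j\le(j+1)!\,T(L\sqrt T)^j\qquad\text{for all }h.\tag{2}$$

We also use a standard interpolation inequality.

**Lemma 3.** *There is $c_D\ge1$ such that $\sigma^j|g|_j\le c_D(|g|_0+\sigma^3|g|_3)$ for all $g\in C^3(\Theta)$, $\sigma\in(0,1]$ and $j=1,2$.*

*Proof.* Each $\theta$ lies in a subcube of side $\sigma$. On that cube, the second-order Taylor polynomial of $g$ at $\theta$ is bounded by $|g|_0+C\sigma^3|g|_3$. Rescale the cube to unit size and use the equivalence of norms on the space of quadratics. ∎

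**Step 1: A doubling identity.** We measure the influence of the starting history by
$$b_j(T)=(L\sqrt T)^{-j}\sup_{h,h'}|V_T(\cdot,h)-V_T(\cdot,h')|_j.$$
Assumption 1 gives $b_0(T)\le2\Gamma$. By (2), every $b_j(T)$ is finite and $b_3(1)\le48$.

Let $W_T(\theta,h)=V_T(\theta,h)-V_T(\theta,\emptyset)$. Conditioning on the first $T$ steps gives
$$V_{2T}(\theta,h)=V_T(\theta,h)+V_T(\theta,\emptyset)+J_T(\theta,h),\qquad J_T(\theta,h)=\int P_T^h(\theta,w)\,W_T(\theta,hw)\,d\mu_T^h(w).\tag{3}$$
Lemma 2 and the uniform bounds (2) justify differentiating under the integral:
$$\partial_u^jJ_T=\sum_{i=0}^j\binom ji\int\partial_u^iP_T^h\;\partial_u^{j-i}W_T\,d\mu_T^h.\tag{4}$$
The $i$-th term has absolute value at most $\binom ji(i+1)!\,b_{j-i}(T)(L\sqrt T)^j$.

**Step 2: Contraction of the third derivative.** Fix $\theta$ and $u$. As $h$ varies, $\partial_u^3W_T(\theta,h)$ stays in an interval of length $b_3(T)(L\sqrt T)^3$. For $j=3$, the term $i=0$ of (4) is an average of these values, so it stays in the same interval. The other three terms have total absolute value at most
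$$\big(6b_2(T)+18b_1(T)+24b_0(T)\big)(L\sqrt T)^3.$$
Subtracting the third derivatives of (3) at two histories, we obtain
$$2^{3/2}\,b_3(2T)\le2b_3(T)+12b_2(T)+36b_1(T)+48b_0(T).$$

Let $\eta=1/(96c_D)$. Apply Lemma 3 to $V_T(\cdot,h)-V_T(\cdot,h')$ with $\sigma=\eta/(L\sqrt T)$. This gives
$$\max\{b_1(T),b_2(T)\}\le c_D\big(2\Gamma\eta^{-2}+\eta\,b_3(T)\big).\tag{5}$$
Consequently
$$2^{3/2}\,b_3(2T)\le\tfrac52\,b_3(T)+C\Gamma.$$
Since $5/2<2^{3/2}$ and $b_3(1)\le48\Gamma$, we have $b_3(T)\le C\Gamma$ whenever $T$ is a power of two. By (5), the same holds for $b_1$ and $b_2$.

**Step 3: Summation over scales.** From now on $T$ is a power of two. Let $f_T=V_T(\cdot,\emptyset)/T$, so that $|f-f_T|_0\le\Gamma/T$. By (3), $f_{2T}-f_T=J_T(\cdot,\emptyset)/(2T)$. Equation (4) and Step 2 then give
$$|f_{2T}-f_T|_j\le C\,\Gamma L^j\,T^{j/2-1},\qquad j=1,2,3.\tag{6}$$
For $j=1$ these bounds are summable. Hence $f$ is $C^1$ and $|f-f_T|_1\le CL\Gamma/\sqrt T$.

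Let $T_0$ be the power of two in $[\Gamma,2\Gamma)$. By (2), $|f_{T_0}|_j\le C\Gamma L^jT_0^{j/2-1}$. Together with the bound on $|f-f_{T_0}|_1$, this proves (a). Summing (6) from $T_0$ shows that, for $T\ge T_0$,
$$|f_T|_2\le CL^2\Gamma\big(1+\log_2(T/T_0)\big),\qquad|f_T|_3\le CL^3\Gamma\sqrt T.$$

If $L^2\Gamma\delta^2\ge1/2$, then (b) holds with the zero polynomial and (c) follows from (a). Otherwise choose $T$ with $(L\delta)^{-2}\le T<2(L\delta)^{-2}$, so that $T>T_0$. On a cube of side $\delta$, the second-order Taylor polynomial of $f_T$ at the center differs from $f$ by at most
$$\Gamma/T+CL^3\Gamma\sqrt T\,\delta^3\le CL^2\Gamma\delta^2.$$
This is (b). For (c), use $\|\nabla f(\theta)-\nabla f(\theta')\|\le2|f-f_T|_1+\delta|f_T|_2$ and $T/T_0\le2/(L^2\Gamma\delta^2)$. ∎

## B Proof of Theorem 2

### B.1 Part (a)

**Step 1: The environment.** For $k\ge1$ put $N=4^k$. For a word in $\{-1,1\}^N$ with partial sums $S_1,\dots,S_N$, define
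$$G=\big\{|S_j|\le12\sqrt N\,(j/N)^{1/3}\text{ for all }j\le N\big\},\qquad X_k=\operatorname{sign}(S_N)\,\mathbb I_G,$$
with $\operatorname{sign}(0)=0$. Let $X_{k,t}$ be the value of $X_k$ on the reversed word $(a_{t-1},\dots,a_{t-N})$, where $a_s=1$ for $s\le0$. The reward is
$$r_t=\frac12-\frac{a_t}2\sum_{k\ge1}2^{-k}X_{k,t}\ \in[0,1].$$
Let $\chi_k(m)$ be the expectation of $X_k$ on an iid word of mean $m$, and put
$$f=\frac12-\frac m2\sum_{k\ge1}2^{-k}\chi_k(m).$$

**Step 2: Mixing.** After an arbitrary history, pull the coin of mean $m$ repeatedly. Let $X_k^{(s)}$ be the value of $X_{k,t}$ once $s$ new actions have been played. It has mean $\chi_k(m)$ when $s\ge N$. The next action is independent of it, so the cumulative bias over any horizon is at most
$$\sum_{k\ge1}\frac{|m|}2\,2^{-k}\beta_k,\qquad\beta_k=\sum_{s=0}^{N-1}\big|\mathbb EX_k^{(s)}-\chi_k(m)\big|.$$
Write $z=|m|2^k$. If $z\le1$, then $\beta_k\le2N$ bounds the $k$-th term by $z$.

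Now let $z>1$. Both $|\mathbb EX_k^{(s)}|$ and $|\chi_k(m)|$ are at most
$$p_s=\mathbb P\big(|S_s|\le12\sqrt N(s/N)^{1/3}\big),$$
where $S_s$ is a sum of $s$ iid signs of mean $m$. For $s\ge N(24/z)^{3/2}$, the threshold is at most $s|m|/2$, and Hoeffding's inequality gives $p_s\le e^{-sm^2/8}$. Since $1\le m^{-2}=Nz^{-2}$,
$$\beta_k\le2\big(N(24/z)^{3/2}+1+16m^{-2}\big)\le CNz^{-3/2}.$$
The $k$-th term is therefore at most $Cz^{-1/2}$. As $z$ doubles with $k$, the terms in both ranges sum to an absolute constant. Assumption 1 holds.

**Step 3: The shape of $f$.** Let $\lambda=\operatorname{artanh}m$. The likelihood ratio of an iid word of mean $m$ to a uniform word is $(1-m^2)^{N/2}e^{\lambda S_N}$. The event $G$ is invariant under negation. Writing $\mathbb E_0$ for the expectation over a uniform word,
$$m\chi_k(m)=m(1-m^2)^{N/2}\,\mathbb E_0\big[\mathbb I_G\sinh(\lambda|S_N|)\big]\ge m^2(1-m^2)^{N/2}\,\mathbb E_0\big[\mathbb I_G|S_N|\big].$$
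In particular every $m\chi_k(m)$ is nonnegative, and $f^*=1/2$ is attained at $m=0$.

Kolmogorov's inequality on the ranges $N8^{-i-1}<j\le N8^{-i}$ gives
$$\mathbb P_0(G^c)\le\sum_{i\ge0}\frac{N8^{-i}}{36N4^{-i}}=\frac1{18}.$$
Hölder's inequality and $\mathbb E_0S_N^4\le3N^2$ give $\mathbb E_0|S_N|\ge\sqrt{N/3}$. By Cauchy–Schwarz,
$$\mathbb E_0[\mathbb I_G|S_N|]\ge\sqrt{N/3}-\sqrt{N/18}\ge2^k/3.$$
If $2^k|m|\le1$, then $(1-m^2)^{N/2}\ge1/2$, so $2^{-k}m\chi_k(m)\ge m^2/6$. There are $\lfloor\log_2(1/|m|)\rfloor$ such values of $k$, which proves (a). ∎

Keeping only the terms $k\le k_0$ gives an MDP whose state is the last $4^{k_0}$ actions. The same estimates give the same $\Gamma$, and $|f''|\ge k_0/6$ at $m=0$, as claimed in Sect. 5.

### B.2 Part (b)

Express the given function in terms of $p=\mathbb P(a=1)\in[\frac14,\frac34]$, and extend it to a $C^\alpha$ function $g:[0,1]\to(0,1)$.

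Theorem 8 of Holtz et al. (2011) states the following for such a $g$ and non-integer $\alpha$. There is a procedure that reads independent tosses of a $p$-coin and of a fair coin, stops after $N$ tosses of each, and outputs a bit of mean $g(p)$. Uniformly in $p$,
$$\mathbb P_p(N>s)=O\big(\max\{\sqrt{p(1-p)/s},\,1/s\}^\alpha\big)=O(s^{-\alpha/2}).$$

At step $t$, let the environment run this procedure on $a_t,a_{t-1},\dots,a_1$ with fresh fair coins. The reward is the output, or $0$ if the input runs out. After any history, the $s$-th reward from pulling $p$ has mean within $\mathbb P_p(N>s)$ of $g(p)$. These errors have a uniformly bounded sum because $\alpha>2$. ∎

## C Proof of Theorem 3

### C.1 Concentration within a run

**Lemma 4.** *Under Assumption 1, after any history, the average reward $\hat\mu$ of $T\ge\Gamma$ consecutive pulls of $\theta$ satisfies $\mathbb E(\hat\mu-f(\theta))^4\le C(\Gamma/T)^2$.*

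*Proof.* Let $Y_t=\sum_{s\le t}(r_s-f(\theta))$ and $Z_t=e^{\lambda Y_t}$, with $|\lambda|\le1$. From $e^x-1\le x+x^2$ on $[-1,1]$,
$$Z_t\le1+\lambda\sum_{s=1}^tZ_{s-1}(Y_s-Y_{s-1})+\lambda^2\sum_{s=1}^tZ_{s-1}.$$
By summation by parts, the first sum equals $Y_t+\sum_{s=1}^t(Z_s-Z_{s-1})(Y_t-Y_s)$. Assumption 1 bounds the conditional mean of $Y_t-Y_s$, given the first $s$ steps, by $\Gamma$ in absolute value. Also $|Z_s-Z_{s-1}|\le2|\lambda|Z_{s-1}$. Hence
$$\mathbb EZ_t\le1+|\lambda|\Gamma+3\Gamma\lambda^2\sum_{s=0}^{t-1}\mathbb EZ_s.$$
The discrete Gronwall inequality gives $\mathbb EZ_T\le(1+|\lambda|\Gamma)e^{3\Gamma\lambda^2T}$. Taking $\lambda=\pm(\Gamma T)^{-1/2}$ yields $\mathbb E\exp(|Y_T|/\sqrt{\Gamma T})\le4e^3$, which implies the claim. ∎

### C.2 Proof of Lemma 1

For the analysis, let LQE run forever, and let $\theta_t$ be the arm pulled at step $t$.

**Step 1: One phase.** Consider phase $j$ of cell $c$, with active set $A$ before it and $A'$ after it. Define
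$$\zeta=\sum\nolimits_i|\hat\mu_i-f(x_i)|,\qquad\xi_{c,j}=(M+2)\,\zeta\,\mathbb I\{\zeta>z_j\}.$$
Set $\xi_{c,j}=0$ if the phase never occurs.

Applying (1) to the quadratic that approximates $f$ on $c$ gives $\sup_A|\hat f-f|\le(M+1)\varepsilon+\zeta$. This error is at most $w_j$ if $\xi_{c,j}=0$. Otherwise it is at most $\xi_{c,j}$, since $z_j\ge\varepsilon$. In the first case every maximizer of $f$ on $A$ survives, and in both cases every maximizer of $\hat f$ survives. Therefore, after the phase,
$$\max_{A'}f\ge\max_Af-2\xi_{c,j},\qquad U_c\ge\max_Af-\xi_{c,j},\qquad\min_{A'}f\ge U_c-4w_j-\xi_{c,j}.\tag{7}$$

By Lemma 4, the fourth moment of $\zeta$, conditional on the past at the start of the phase, is at most $C16^{-j}$. Thus
$$\mathbb E\xi_{c,j}\le\frac{C16^{-j}}{z_j^3}=\begin{cases}C\varepsilon\,2^{-(H-j)/2},&j\le H,\\ C\varepsilon\,16^{-(j-H)},&j>H.\end{cases}\tag{8}$$

**Step 2: The gaps of the pulled arms.** Let $c^*$ be a cell containing a maximizer of $f$, and let $\Lambda=2\sum_j\xi_{c^*,j}$. By (8), $\mathbb E\Lambda\le C\varepsilon$.

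By (7), $U_{c^*}\ge f^*-\Lambda$ at all times, so the same holds for the index of any cell when it is selected. Every arm pulled in phase $j+1$ of cell $c$ therefore has gap at most $\Lambda+4w_j+\xi_{c,j}$. Bounding the gaps in phase $0$ by one,
$$\sum_{t\le n}\big(f^*-f(\theta_t)\big)\le KMn_0+n\big(\Lambda+4(M+2)\varepsilon\big)+M\sum_c\sum_{j\ge0}n_{j+1}\big(4z_j\mathbb I\{j<H\}+\xi_{c,j}\big).$$
We have $n_{j+1}\le8\Gamma\varepsilon^{-2}4^{j-H}$. By the definition of $z_j$ and by (8), both $\sum_{j<H}n_{j+1}z_j$ and $\sum_jn_{j+1}\mathbb E\xi_{c,j}$ are bounded by geometric series with sum at most $C\Gamma/\varepsilon$. The expected sum of gaps is thus at most $C(n\varepsilon+K\Gamma/\varepsilon)$.

**Step 3: The transients.** The length of a run, truncated at step $n$, is known when the run starts. By Assumption 1, each run contributes at most $\Gamma$ in conditional expectation to $\sum_{t\le n}(f(\theta_t)-r_t)$.

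There are at most $KMH\le KM/\varepsilon$ runs in phases $j<H$. Every other run has length at least $\Gamma/\varepsilon^2$, so at most $n\varepsilon^2/\Gamma+1$ of them start by step $n$. The total contribution is at most $KM\Gamma/\varepsilon+n\varepsilon^2+\Gamma$. Adding this to Step 2 proves the lemma. ∎

### C.3 Choice of the parameters

The hypotheses of Lemma 1 hold by Theorem 1. (If $\varepsilon=1$, use the zero polynomial.) If $C_1L^2\Gamma/k^2\le1$, Lemma 1 gives
$$\mathbb ER_n\le C\Big(\frac{L^2\Gamma n}{k^2}+\frac{k^{D+2}}{L^2}\Big).$$
Otherwise the same bound follows from $R_n\le n$. Since $k$ is within a factor two of $(L^4\Gamma n)^{1/(D+4)}$, both terms are at most $CL^{2D/(D+4)}(\Gamma n)^{(D+2)/(D+4)}$. ∎

## D Proofs of Theorem 4 and Corollary 1

Consider a class whose policies ignore the history. Say that *$K$ policies are decodable from $T$ actions* if there are $\theta_1,\dots,\theta_K$ and a map $\kappa:\mathcal A^T\to\{1,\dots,K\}$ such that $\mathbb P_{\theta_v}(\kappa=v)\ge3/4$ for every $v$.

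**Lemma 5.** *Let $c_0,\gamma>0$. Suppose that at least $c_0T^\gamma$ policies are decodable from $T$ actions, for every $T\ge T_1$. Then the conclusion of Theorem 4 holds with the bound $c\min\{n,(\Gamma n)^{(\gamma+1)/(\gamma+2)}\}$, where $c>0$ depends only on $c_0,\gamma,T_1$.*

*Proof.* **Step 1: The environments.** Let $\tau=\lfloor(\Gamma+1)/2\rfloor\ge\Gamma/3$. Fix an integer $q_0\ge\max\{4,T_1\}$ with $c_0q_0^\gamma\ge4$, and set
$$q=\max\Big\{q_0,\Big\lceil\Big(\frac{16n}{c_0\tau^{\gamma+1}}\Big)^{1/(\gamma+2)}\Big\rceil\Big\},\qquad T=q\tau,\qquad\Delta=\frac1{2q}.$$
Take a decoder $\kappa$ for $K\ge c_0T^\gamma$ policies. Then $K\ge4$ and $K\tau q^2\ge16n$.

Divide time into blocks of $T$ steps, each made of $q$ sub-blocks of $\tau$ steps. The *label* of a block is $\kappa$ applied to the actions of the previous block, and the first block has label $0$.

In environment $v\in\{1,\dots,K\}$, one bit is drawn at the first step of each sub-block and is paid as the reward throughout that sub-block. Its mean is $\frac12+\Delta$ if the current label is $v$, and $\frac12$ otherwise. In the reference environment, indexed by $0$, all bits are fair.

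Each of these environments is an MDP. The state consists of the position in the block, the actions played so far in it, its label and the last bit drawn. The state is the same function of past actions and rewards in every environment, so it gives no further information about $v$.

**Step 2: Mixing.** Put $f_v(\theta)=\frac12+\Delta\mathbb P_\theta(\kappa=v)$, and pull $\theta$ repeatedly from any state. At most $\tau-1$ rewards come from a bit that has already been drawn. Every other reward has mean within $\Delta$ of $f_v(\theta)$, and after $2T$ steps the mean equals $f_v(\theta)$. The cumulative bias is thus at most
$$\tau-1+2T\Delta=2\tau-1\le\Gamma.$$

**Step 3: Regret.** We follow the argument of Auer et al. (2002). Let $N_v$ count the steps $t\le n$ whose block has label $v$. Since $f_v^*\ge\frac12+\frac34\Delta$,
$$\mathbb E_vR_n\ge\Delta\big(\tfrac34n-\mathbb E_vN_v\big).$$
Choose $v$ with $\mathbb E_0N_v\le n/K$. At most $N_v/\tau+1$ bits are drawn under label $v$. Each has relative entropy $-\frac12\log(1-4\Delta^2)\le q^{-2}$. By the chain rule,
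$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac1{q^2}\Big(\frac n{K\tau}+1\Big)\le\frac18.$$
Pinsker's inequality gives $\mathbb E_vN_v\le n/K+n/4\le n/2$. Hence $\mathbb E_vR_n\ge n/(8q)$, and substituting $q$ completes the proof. ∎

**Proof of Theorem 4.** At some interior point, the partial derivatives of the density are linearly independent in $L^1(\nu)$. By duality, there is a bounded $g:\mathcal A\to\mathbb R^D$ such that $\theta\mapsto\mathbb E_\theta g(a)$ has an invertible Jacobian there. By the inverse function theorem, the range of this map contains a cube.

By Chebyshev's inequality, the average of $g$ over $T$ actions is within $C'/\sqrt T$ of its mean with probability at least $3/4$, where $C'$ depends only on $g$. Choose policies whose means form a grid of spacing $3C'/\sqrt T$ in the cube, and decode by the nearest grid point. Lemma 5 applies with $\gamma=D/2$. ∎

**Proof of Corollary 1.** The Gaussian class is regular and nondegenerate, so Theorems 3 and 4 apply.

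For uniform noise, the coordinatewise minimum of $T$ actions is within $\log(4D)/T$ of $\theta$ in every coordinate, with probability at least $3/4$. A grid of spacing $3\log(4D)/T$ is therefore decodable. Lemma 5 with $\gamma=D$ gives the lower bound.

For the upper bound, the total variation distance between $\pi_\theta$ and $\pi_{\theta'}$ is at most $\|\theta-\theta'\|_1$. In a sequence of $T$ pulls, replace $\theta$ by $\theta'$ one step at a time, starting from the first. Given the past and the action at the replaced step, the expected reward from that step onward lies in a fixed interval of length $1+2\Gamma$. Each replacement thus changes the expected total by at most $3\Gamma\|\theta-\theta'\|_1$. Summing, dividing by $T$ and letting $T\to\infty$ gives
$$|f(\theta)-f(\theta')|\le3\Gamma\|\theta-\theta'\|_1.$$
So $f$ is within $3D\Gamma/k$ of a constant on each cell. Lemma 1, or the bound $R_n\le n$ when $3D\Gamma/k>1$, gives $\mathbb ER_n\le C(\Gamma n/k+k^{D+1})$. Take $k=\lceil(\Gamma n)^{1/(D+2)}\rceil$. ∎
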